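\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\W}{\mathbf W}
\newcommand{\A}{\mathbf A}
\newcommand{\U}{\mathbf U}
\newcommand{\G}{\mathbf G}
\newcommand{\Hb}{\mathbf H}
\newcommand{\Db}{\boldsymbol\Delta}
\newcommand{\xb}{\mathbf x}
\newcommand{\eb}{\mathbf e}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Oc}{\mathcal O}
\newcommand{\rs}{\rho_\star}
\newcommand{\av}{\bar\eta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Implicit Bias of\\ Mini-batch Steepest Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
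\maketitle

\begin{abstract}
Li, Tang and Zou (2026) proved that, on separable multi-class data, mini-batch
normalized steepest descent approaches the maximum margin approximately when
momentum is large, and exactly when variance reduction is used. We prove their
margin theorems, with their rates, from three short lemmas. The search signal
and the gradient are combinations of the same data matrices, and we compare
their scalar coefficients. A smoothed margin and the mean value theorem then
give a single inequality that telescopes. The proof needs no Hessian bound, no
separate analysis of loss convergence, and no step-size condition special to
momentum. It also gives more. With $m$ mini-batches per epoch and momentum
$\beta$, the bound on the lost margin improves from order $(1-\beta)m^3$ to
order $(1-\beta)m$, and every nonincreasing, vanishing, non-summable schedule
is allowed.
\end{abstract}

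\section{Introduction}

Signum \citep{bernstein} and Muon \citep{jordan} average recent mini-batch
gradients and move in the steepest direction for that average, measured in the
entry-wise maximum norm and the spectral norm respectively. On separable data
the training loss tends to zero along many directions. The implicit bias of a
method describes which of them it favors. With full gradients, normalized
steepest descent maximizes the margin in its own norm \citep{fan}.

Mini-batches can destroy this property. \citet{li} showed that large momentum
nearly restores it under random reshuffling. Their main theorem says that the
normalized margin is asymptotically at least $\gamma-2(1-\beta)m(m^2-1)R$, with
an explicit dimension-free rate. Here $\gamma$ is the maximum margin and $R$
bounds the data. Two companion theorems give the full margin $\gamma$ for
full-batch and variance-reduced updates.

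Their proof, however, is long. It uses fifteen technical lemmas, followed by
three more for each of four variants of the algorithm. It expands the loss to
second order and bounds the errors by a proxy function. It then shows that the
loss becomes small, and finally that the ratio of proxy to loss tends to one
quickly enough.

In this paper we give a direct argument. Our contributions are the following.
\begin{itemize}
\item We derive all three margin theorems of \citet{li}, and their rate
corollaries, from one self-contained first-order proof.
\item We weaken the hypotheses. The condition on the momentum becomes
$8(1-\beta)(m-1)R<\gamma$, and the step sizes need not decay polynomially.
\item We sharpen the conclusions. All constants are explicit, two error terms
disappear, and the factor $m^{2+a}$ for variance reduction with steps
$ct^{-a}$ becomes $m^2$.
\end{itemize}

\textbf{Notations.}
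We write $[n]=\{1,\dots,n\}$ and
$\ip{\A}{\W}=\operatorname{tr}(\A^\top\W)$. The matrix norm $\|\cdot\|$ is a
fixed entry-wise or Schatten $p$-norm, $1\le p\le\infty$. The vectors $\eb_y$
form the standard basis of $\mathbb R^k$, and
$\mathbb S_y(\mathbf v)=e^{v_y}/\sum_{y'}e^{v_{y'}}$ is the softmax. We use
$0^0=1$. Our $\beta$ is the $\beta_1$ of \citet{li}.

\section{Related Work}

\textbf{Implicit Bias of Steepest Descent.}
Margin maximization was established for gradient descent by \citet{soudry}, and
for steepest descent by \citet{gunasekar} and \citet{nacson}. The proxy-function
analysis of momentum, with its extra step-size condition, was developed by
\citet{zhang} for Adam and by \citet{fan} for multi-class steepest descent.
From this line we take the observation that softmax probabilities are stable in
ratio under small changes of the weights. \citet{gronich} treat momentum methods
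on homogeneous networks as approximate steepest descent.

\textbf{Stochasticity in Margin Maximization.}
\citet{baek} obtained an approximate margin guarantee for Signum with cyclic
batches. The closest work to ours is \citet{li}. We reuse their idea that
sampling errors cancel over an epoch, and our identity \eqref{eq:split} is a
scalar counterpart of their decomposition of the momentum error. \citet{kim}
extend their analysis to the row norm, keeping the extra step-size condition and
a momentum threshold that is cubic in $m$.

\textbf{Smoothed Margins and Averages.}
Our potential is the unnormalized smoothed margin of \citet{lyu}, whose
Appendix~G treats cross-entropy. \citet{ji} obtain margin rates for gradient
descent by telescoping this potential, and they also use a lower bound on the
total weight in its gradient. Lemma~\ref{lem:potential} should therefore be
regarded as known. We sum the step-size errors by the telescoping argument of
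\citet{elliott} for Hardy's inequality; see \citet{kufner}. What we add is the
coefficient-wise comparison along a whole step, and its combination with these
tools. Every fact that we use is proved below.

\section{Preliminaries}

\paragraph{Problem Setup.}
The data are $(\xb_i,y_i)\in\mathbb R^d\times[k]$ for $i\in[n]$, with $k\ge2$.
For $\W\in\mathbb R^{k\times d}$ let
$\ell_i(\W)=-\log\mathbb S_{y_i}(\W\xb_i)$. The average of the $\ell_i$ over a
set $\Bc\subseteq[n]$ is $\Lc_{\Bc}$, and $\Lc=\Lc_{[n]}$. The exponential loss
is covered in Appendix~\ref{app:exp}.

The index $j=(i,y)$ always ranges over pairs of a sample $i$ and a wrong label
$y\ne y_i$. Define
\[
\A_j=(\eb_{y_i}-\eb_y)\xb_i^\top,\qquad
\mu(\W)=\min_j\ip{\A_j}{\W},\qquad
\gamma=\max_{\|\W\|\le1}\mu(\W).
\]
Thus $\mu(\W)/\|\W\|$ is the normalized margin.

\subsection{Optimization Algorithms}

Let $n=mb$, where $b$ is the batch size. The steps $t=0,1,\dots$ are grouped
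into epochs of $m$ consecutive steps. The batches $\Bc_t$ of each epoch
partition $[n]$. Our results hold for every such sequence of batches, and hence
for every outcome of random reshuffling.

Fix a momentum parameter $\beta\in[0,1)$ and a switch $\nu\in\{0,1\}$. The value
$\nu=1$ turns on the variance reduction of \citet{johnson}, with snapshot
$\tilde\W_t=\W_{m\lfloor t/m\rfloor}$. From any $\W_0$ and from
$\Hb_{-1}=\mathbf 0$, the algorithm computes
\begin{align*}
\G_t&=\nabla\Lc_{\Bc_t}(\W_t)
 +\nu\bigl(\nabla\Lc(\tilde\W_t)-\nabla\Lc_{\Bc_t}(\tilde\W_t)\bigr),\\
\Hb_t&=\beta\Hb_{t-1}+(1-\beta)\G_t,\\
\W_{t+1}&=\W_t-\eta_t\Db_t,\qquad
\Db_t\in\operatorname*{arg\,max}_{\|\Db\|\le1}\ip{\Hb_t}{\Db}.
\end{align*}
Any maximizer may be chosen.

\textbf{Assumptions.} We need only the first three of the four assumptions of
\citet{li}.

\begin{assumption}\label{ass:sep}
The data are separable, that is, $\gamma>0$.
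\end{assumption}
\begin{assumption}\label{ass:data}
Every sample satisfies $\|\xb_i\|_1\le R$.
\end{assumption}
\begin{assumption}\label{ass:lr}
The step sizes are positive and nonincreasing, $\eta_t\to0$, and
$\sum_t\eta_t=\infty$.
\end{assumption}

Put $S_t=\sum_{s=0}^{t-1}\eta_s$, so that $\|\W_t\|\le\|\W_0\|+S_t$. Let
$\av_t=S_{t+1}/(t+1)$ be the mean of $\eta_0,\dots,\eta_t$. This mean is also
nonincreasing and tends to zero.

\section{Main Results}

\subsection{Implicit Bias with Momentum and Variance Reduction}\label{sec:main}

One statement covers every variant of the algorithm. Its proof is in
Appendices~\ref{app:lemmas} and~\ref{app:main}. Set
\[
\rs=\gamma-8(1-\nu)(1-\beta)(m-1)R,\qquad
\kappa=\frac{m^{1+\nu}}{1-\beta},\qquad
\alpha=4R\Bigl(4R+\frac1{\eta_0}\Bigr)\kappa .
\]

\begin{theorem}[Margin Convergence of Mini-batch Steepest Descent]
\label{thm:main}
Let Assumptions~\ref{ass:sep}--\ref{ass:lr} hold and let $\rs>0$. Let $t_1$ be
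the first time with $\alpha\av_{t_1}\le\rs/2$, and let $t_2$ be the first time
with
\begin{equation}\label{eq:t2}
S_{t_2}\ge S_{t_1}+\frac{2n}{\rs}\bigl(\log k+2R\|\W_0\|+2RS_{t_1}\bigr).
\end{equation}
Then for every $t>t_2$ we have $\mu(\W_t)>0$ and
\begin{equation}\label{eq:main}
\rs-\frac{\mu(\W_t)}{\|\W_t\|}
\le\frac{2\rs S_{t_2}+2\alpha\sum_{s=t_2}^{t-1}\eta_s^2}{S_t}.
\end{equation}
\end{theorem}

The proof shows that a potential $\Phi\le\mu$ gains at least
$\eta_t(\rs-\alpha\av_t)$ at each step $t\ge t_1$, and adds up these gains. The
following table shows what takes the place of each part of the earlier proof.

\begin{center}\small
\begin{tabular}{@{}p{0.49\textwidth}p{0.45\textwidth}@{}}
\toprule
In \citet{li} & In this paper\\
\midrule
Loss convergence, entry into a low-loss region, and convergence of the
proxy-to-loss ratio
& A union bound valid at every $\W$ (Lemma~\ref{lem:potential})\\[3pt]
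Second-order expansion and Hessian bounds for each family of norms
& The mean value theorem (Lemma~\ref{lem:ascent})\\[3pt]
Separate matrix estimates for sampling noise, momentum and variance reduction
& One scalar identity (Lemma~\ref{lem:weights})\\[3pt]
A fourth assumption on the schedule, and its quantitative verification
& The geometric series \eqref{eq:geom} and the identity \eqref{eq:hardy}\\
\bottomrule
\end{tabular}
\end{center}

The three margin theorems of \citet{li} are special cases. Case (ii) below is
their momentum theorem.

\begin{corollary}[Theorems 4.1, 4.4 and 4.7 of \citealp{li}]\label{cor:li}
Let Assumptions~\ref{ass:sep}--\ref{ass:lr} hold. Consider any of these cases:
\begin{enumerate}
\item[(i)] $\nu=0$, $\beta=0$, $\rho=\gamma-4(m-1)R>0$, and $C=1$;
\item[(ii)] $\nu=0$, $\beta\in(0,1)$,
$\rho=\gamma-2(1-\beta)m(m^2-1)R>0$, and $C=m/(1-\beta)$;
\item[(iii)] $\nu=1$, $\beta\in[0,1)$, $\rho=\gamma$, and
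$C=m^{2+a}/(1-\beta)$ for any $a\ge0$.
\end{enumerate}
Let $D=4R\eta_0/(1-\sqrt\beta)$ if $\beta>0$, and $D=0$ otherwise. Then for all
$t>t_2$,
\[
\rho-\frac{\mu(\W_t)}{\|\W_t\|}\le
\Oc\left(\frac{\sum_{s=0}^{t_2-1}\eta_s+C\sum_{s=t_2}^{t-1}\eta_s^2
+\sum_{s=t_2}^{t-1}\eta_se^{-\frac\rho4\sum_{\tau=t_2}^{s-1}\eta_\tau}+D}
{\sum_{s=0}^{t-1}\eta_s}\right).
\]
The implied constant depends only on $R$ and $\eta_0$. The last two terms of the
numerator can be omitted.
\end{corollary}

\citet{li} state (ii) and (iii) for $\eta_t=ct^{-a}$, and their implied constants
also depend on $R$ and on the scale of the steps. For fixed $\gamma/R$, their
condition in (ii) admits $b=1$ only when $1-\beta=\Oc(n^{-3})$. By
Theorem~\ref{thm:main}, $1-\beta\le\gamma/(8Rn)$ is enough.

\subsection{Rates for Polynomial Step Sizes}\label{sec:rates}

Since $t_2$ is explicit, the dependence of the rates on $n$, $m$ and $\beta$
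follows by substitution. The calculation is in Appendix~\ref{app:rates}.

\begin{corollary}\label{cor:rates}
In Theorem~\ref{thm:main}, let $\eta_0=c>0$ and $\eta_t=ct^{-a}$ for $t\ge1$,
where $a\in(0,1]$. Then for $t>t_2$,
\[
\rs-\frac{\mu(\W_t)}{\|\W_t\|}\le
\begin{cases}
\Oc\bigl((n\kappa^{1/a-1}+\kappa t^{1-2a})/t^{1-a}\bigr),&a<1/2,\\[2pt]
\Oc\bigl(\kappa(n+\log t)/t^{1/2}\bigr),&a=1/2,\\[2pt]
\Oc\bigl((n\kappa^{1/a-1}+\kappa)/t^{1-a}\bigr),&1/2<a<1,\\[2pt]
\Oc\bigl((n\log(2\kappa)+\kappa)/\log t\bigr),&a=1.
\end{cases}
\]
The implied constants depend only on $a$, $c$, $R$, a lower bound on $\rs$, and
the bound $\log k+2R\|\W_0\|$ on the initial loss.
\end{corollary}

For $\nu=0$ these are the rates of \citet{li}, with the target raised from $\rho$
to $\rs$. For $\nu=1$ they have $m^2$ in place of $m^{2+a}$. We write
$\log(2\kappa)$ rather than $\log\kappa$ so that the formula includes their
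full-batch rate $n/\log t$ at $\kappa=1$. The dimension $d$ does not appear.

\section{Conclusions and Limitations}

The margin guarantees for full batches, momentum and variance reduction have a
common cause. In each case the search signal gives every margin constraint
nearly the same weight as the gradient does. A relative error $\epsilon$ in
these weights costs at most $4R\epsilon$ in margin.

\textbf{Limitations.}
Like \citet{li}, we treat linear models, separable data and exact steepest
directions. We do not claim that the dependence on $m$ or $n$ is optimal. Their
counterexample without momentum and their analysis of batch size one on
orthogonal data are separate results, which we do not revisit.

\appendix

\section{Technical Lemmas}\label{app:lemmas}

For $j=(i,y)$ let $p_j(\W)=\mathbb S_y(\W\xb_i)>0$. Then
\begin{equation}\label{eq:grad}
\ell_i(\W)=\log\Bigl(1+\sum_{y\ne y_i}e^{-\ip{\A_{iy}}{\W}}\Bigr),\qquad
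-\nabla\ell_i(\W)=\sum_{y\ne y_i}p_{iy}(\W)\A_{iy}.
\end{equation}
Every entry of $\W$ is at most $\|\W\|$ in absolute value. For Schatten norms
this holds because entries are bounded by the largest singular value. Hence
$\|\W\xb_i\|_\infty\le R\|\W\|$, which gives
\begin{equation}\label{eq:basic}
|\ip{\A_j}{\W}|\le2R\|\W\|,\qquad
\Bigl|\frac{p_j(\W')}{p_j(\W)}-1\Bigr|\le e^{2R\|\W'-\W\|}-1 .
\end{equation}
For the second bound, note that the numerator and the denominator of the softmax
each change by a factor between $e^{-R\|\W'-\W\|}$ and $e^{R\|\W'-\W\|}$. The
first bound shows that $\gamma\le2R$.

\begin{lemma}[Smoothed Margin]\label{lem:potential}
Let $\Phi(\W)=-\log(e^{n\Lc(\W)}-1)$. For every $\W$,
\[
-n(\log k+2R\|\W\|)\le\Phi(\W)\le\mu(\W),
\]
and $\nabla\Phi(\W)=Z^{-1}\sum_jp_j(\W)\A_j$ for a number $Z=Z(\W)$ with
$0<Z\le\sum_jp_j(\W)$.
\end{lemma}

\begin{proof}
The lower bound follows from $\Phi\ge-n\Lc$ and
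$\ell_i(\W)\le\log k+2R\|\W\|$. The upper bound follows from
$e^{n\Lc(\W)}-1\ge e^{\ell_i(\W)}-1\ge e^{-\ip{\A_j}{\W}}$ for each $j=(i,y)$.
By \eqref{eq:grad}, the gradient formula holds with $Z=1-e^{-n\Lc(\W)}>0$. The
union bound gives
\[
Z=1-\prod_i\mathbb S_{y_i}(\W\xb_i)
\le\sum_i\bigl(1-\mathbb S_{y_i}(\W\xb_i)\bigr)=\sum_jp_j(\W).\qedhere
\]
\end{proof}

Call step $t$ \emph{$\epsilon$-accurate} if $-n\Hb_t=\sum_jq_j\A_j$ for numbers
$q_j$ such that $|q_j/p_j(\W)-1|\le\epsilon$ for every $j$ and every $\W$ on the
segment from $\W_t$ to $\W_{t+1}$.

\begin{lemma}[Ascent Lemma]\label{lem:ascent}
If step $t$ is $\epsilon$-accurate and $4R\epsilon\le\gamma$, then
\[
\Phi(\W_{t+1})-\Phi(\W_t)\ge\eta_t(\gamma-4R\epsilon).
\]
\end{lemma}

\begin{proof}
Since $\epsilon\le1/2$, all $q_j$ are positive. Let $z_j=\ip{\A_j}{-\Db_t}$, and
choose $\U$ with $\|\U\|\le1$ and $\mu(\U)=\gamma$. The matrix $-\Db_t$
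maximizes $\ip{-\Hb_t}{\cdot}$ on the unit ball, so
$\sum_jq_jz_j\ge\sum_jq_j\ip{\A_j}{\U}\ge\gamma\sum_jq_j$.

By the mean value theorem,
$\Phi(\W_{t+1})-\Phi(\W_t)=\eta_tZ^{-1}\sum_jp_jz_j$, where $Z$ and the $p_j$ are
evaluated at one point of the segment. As $|z_j-\gamma|\le4R$,
\[
\sum_jp_j(z_j-\gamma)\ge\sum_j(p_j-q_j)(z_j-\gamma)\ge-4R\epsilon\sum_jp_j .
\]
Therefore
$\sum_jp_jz_j\ge(\gamma-4R\epsilon)\sum_jp_j\ge(\gamma-4R\epsilon)Z$.
\end{proof}

\begin{lemma}[Accuracy of the Search Signal]\label{lem:weights}
Let
\[
\epsilon_t=2(1-\nu)(1-\beta)(m-1)+(4R+1/\eta_0)\kappa\av_t .
\]
If $\epsilon_t\le1/2$, then step $t$ is $\epsilon_t$-accurate.
\end{lemma}

\begin{proof}
For $0\le s\le t$ let $w_s=(1-\beta)\beta^{t-s}$; these weights sum to
$1-\beta^{t+1}$. Given $j=(i,y)$, let $\xi_s=m$ if $i\in\Bc_s$ and $\xi_s=0$
otherwise. Unrolling the momentum and using \eqref{eq:grad} gives
$-n\Hb_t=\sum_jq_j\A_j$ with
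\[
q_j=\sum_{s=0}^tw_s\bigl[\xi_sp_j(\W_s)+\nu(1-\xi_s)p_j(\tilde\W_s)\bigr].
\]
Fix $j$ and a point $\W$ of the segment. With $r_s=p_j(\W_s)/p_j(\W)$ and
$\tilde r_s=p_j(\tilde\W_s)/p_j(\W)$,
\begin{equation}\label{eq:split}
\frac{q_j}{p_j(\W)}-1
=\underbrace{\sum_{s=0}^tw_s\xi_s(r_s-1)}_{T_1}
+\underbrace{\sum_{s=0}^tw_s(\xi_s-1)(1-\nu\tilde r_s)}_{T_2}
-\beta^{t+1}.
\end{equation}
For $0\le u\le(1-\beta)/2$ we have $e^{-u}\ge1-u>\beta$. Extending the following
sum to an infinite geometric series thus gives
\begin{equation}\label{eq:geom}
\sum_{s=0}^tw_s\bigl(e^{(t+1-s)u}-1\bigr)
\le\frac{1-\beta}{e^{-u}-\beta}-1\le\frac{u}{1-\beta-u}\le\frac{2u}{1-\beta}.
\end{equation}
Since $\epsilon_t\le1/2$, this applies whenever $0\le u\le2Rm\av_t$.

\emph{The term $T_1$.} The steps $\eta_s,\dots,\eta_t$ are the smallest among
$\eta_0,\dots,\eta_t$, so
\[
\|\W-\W_s\|\le\eta_s+\dots+\eta_t\le(t+1-s)\av_t .
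\]
Now \eqref{eq:basic} and \eqref{eq:geom} with $u=2R\av_t$ give
$|T_1|\le4Rm\av_t/(1-\beta)$.

\emph{The term $T_2$ for $\nu=1$.} The snapshot is at most $m-1$ steps old, so in
the same way $\|\W-\tilde\W_s\|\le(t-s+m)\av_t\le m(t+1-s)\av_t$. Also
$|\xi_s-1|\le m-1$. Taking $u=2Rm\av_t$ gives
$|T_2|\le4Rm(m-1)\av_t/(1-\beta)$.

\emph{The term $T_2$ for $\nu=0$.} Let $E_s=\sum_{\tau=0}^s(\xi_\tau-1)$. Sample
$i$ occurs once per epoch, so complete epochs contribute zero. After $l\in[m]$
steps of an epoch, $E_s$ equals $m-l$ if $i$ has occurred in that epoch.
Otherwise it equals $-l$, and $l<m$. Hence $|E_s|\le m-1$. The $w_s$ are
nondecreasing, so summation by parts gives
\[
|T_2|=\Bigl|w_tE_t-\sum_{s=0}^{t-1}(w_{s+1}-w_s)E_s\Bigr|
\le2w_t(m-1)=2(1-\beta)(m-1).
\]

For either value of $\nu$ we have shown that
$|T_1|+|T_2|\le2(1-\nu)(1-\beta)(m-1)+4R\kappa\av_t$. Finally,
$(t+1)\beta^{t+1}\le\sum_{\tau\ge0}\beta^\tau\le\kappa$ and
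$(t+1)\av_t\ge\eta_0$, so $\beta^{t+1}\le\kappa\av_t/\eta_0$.
\end{proof}

\section{Proofs in Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Assumption~\ref{ass:lr} the times $t_1<t_2$ are finite. For $s\ge t_1$ we have
$4R\epsilon_s=\gamma-\rs+\alpha\av_s\le\gamma\le2R$. Lemmas~\ref{lem:weights}
and~\ref{lem:ascent} therefore give
\begin{equation}\label{eq:gain}
\Phi(\W_{s+1})-\Phi(\W_s)\ge\eta_s(\rs-\alpha\av_s)\ge\rs\eta_s/2
\qquad(s\ge t_1).
\end{equation}
By Lemma~\ref{lem:potential},
$\Phi(\W_{t_1})\ge-n(\log k+2R\|\W_0\|+2RS_{t_1})$. So \eqref{eq:gain} and
\eqref{eq:t2} give $\Phi(\W_{t_2})\ge0$, and for $t>t_2$,
\begin{equation}\label{eq:margin}
\mu(\W_t)\ge\Phi(\W_t)\ge\rs(S_t-S_{t_2})-\alpha\sum_{s=t_2}^{t-1}\eta_s\av_s>0 .
\end{equation}

It remains to replace $\av_s$ by $\eta_s$. For $s\ge1$, the relation
$\eta_s=(s+1)\av_s-s\av_{s-1}$ yields
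\begin{equation}\label{eq:hardy}
4\eta_s^2-2\eta_s\av_s+s\av_{s-1}^2-(s+1)\av_s^2
=(2\eta_s-\av_s)^2+s(\av_s-\av_{s-1})^2\ge0 .
\end{equation}
Sum this over $t_2\le s<t$ and write $Q=\sum_{s=t_2}^{t-1}\eta_s^2$. Using
$t_2\av_{t_2-1}=S_{t_2}$ and $\alpha\av_{t_2-1}\le\rs/2$, we obtain
\[
\alpha\sum_{s=t_2}^{t-1}\eta_s\av_s
\le2\alpha Q+\frac\alpha2\,t_2\av_{t_2-1}^2
\le2\alpha Q+\frac{\rs}4S_{t_2}.
\]
By \eqref{eq:t2} and $\rs\le2R$ we have $\|\W_0\|\le S_{t_2}/2$, so
$\|\W_t\|\le S_t+S_{t_2}/2$. Since $\mu(\W_t)>0$, \eqref{eq:margin} now gives
\[
\rs-\frac{\mu(\W_t)}{\|\W_t\|}
\le\rs-\frac{\mu(\W_t)}{S_t+S_{t_2}/2}
\le\frac{\frac74\rs S_{t_2}+2\alpha Q}{S_t+S_{t_2}/2},
\]
which implies \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:li}]
The two extra terms are nonnegative and $\rs\le2R$. It therefore suffices to
check that $\rho\le\rs$ and $\kappa\le C$. In (i), $\gamma\le2R$ forces $m=1$, so
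$\rho=\rs$ and $\kappa=1$. In (ii), $\kappa=C$, and $m(m^2-1)\ge4(m-1)$ for every
integer $m\ge1$. In (iii), $\rho=\rs$ and $m^2\le m^{2+a}$.
\end{proof}

\begin{remark}
For $\eta_t=ct^{-a}$, \citet{li} ask that $\eta_0\le c$, which together with
monotonicity means $\eta_0=c$. A smaller first step is also covered. Regard it as
a step of size $c$ with $\Db_0$ replaced by $(\eta_0/c)\Db_0$. We always have
$t_1\ge1$, because $\alpha\av_0\ge4R$, and the proof uses the directions before
$t_1$ only through $\|\Db_s\|\le1$. The results thus hold with $\eta_0$ replaced
by $c$. This changes each $S_t$ with $t\ge2$ by a factor of at most two.
\end{remark}

\section{Proof in Section~\ref{sec:rates}}\label{app:rates}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
If $a<1$, then $S_t=\Theta(t^{1-a})$ and $\av_t=\Oc(t^{-a})$. Hence
$t_1=\Oc(\kappa^{1/a})$ and $S_{t_1}=\Oc(\kappa^{1/a-1})$. If $a=1$, then
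$S_t=\Theta(\log t)$ and $\av_t=\Oc(t^{-1/2})$. Hence $t_1=\Oc(\kappa^2)$ and
$S_{t_1}=\Oc(\log(2\kappa))$.

By the minimality of $t_2$, the sum $S_{t_2}$ exceeds the right side of
\eqref{eq:t2} by at most $c$. So $S_{t_2}=\Oc(n(1+S_{t_1}))$. Finally,
$\sum_{s<t}\eta_s^2$ is $\Oc(t^{1-2a})$ for $a<1/2$, $\Oc(\log t)$ for $a=1/2$,
and $\Oc(1)$ for $a>1/2$. Substitute these bounds and $\alpha=\Oc(\kappa)$ into
\eqref{eq:main}.
\end{proof}

\section{Extension to Exponential Loss}\label{app:exp}

For the loss $\ell_i(\W)=\sum_{y\ne y_i}e^{-\ip{\A_{iy}}{\W}}$, take
\[
p_j(\W)=e^{-\ip{\A_j}{\W}},\qquad Z=\sum_jp_j(\W),\qquad\Phi=-\log Z .
\]
The gradient formula in \eqref{eq:grad} and both bounds in \eqref{eq:basic} still
hold. So do the conclusions of Lemma~\ref{lem:potential}, because
\[
e^{-\mu(\W)}\le Z\le nk\,e^{2R\|\W\|}\le\bigl(ke^{2R\|\W\|}\bigr)^n .
\]
The remaining proofs use no other property of the loss. Theorem~\ref{thm:main}
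and both corollaries therefore hold for the exponential loss with the same
constants.

\end{document}
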